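\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\p}{{\mathbb P}}
\newcommand{\e}{{\mathbb E}}
\newcommand{\D}{{\mathrm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\eqd}{\stackrel{\rm d}{=}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\surv}{\mathcal S}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title[Decompositions under general assistance contracts]{Stochastic decompositions in bivariate risk models with general assistance contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two insurance companies with compound Poisson claims, at least one of them with positive mean income, cover each other's deficits. For independent claims and proportional transfer costs, Ivanovs showed that the capital needed by one company, when the other starts from zero, is distributed as an independent sum of its two one-way counterparts. We prove that the whole law of the deficits factorizes. The price of a rescue may be any non-negative measurable function of the current and past deficits of the rescued company, and a claim may hit both companies at once. If one company starts from zero and the other from an exponential capital, then, given survival, the two sequences of deficits are independent and each has the same law as in a one-way model. In particular, the decomposition extends to every cost that is a non-decreasing function of the deficit, with one additional term when there are common claims. The proof is probabilistic, which answers a question of Ivanovs. A pathwise duality yields a decomposition for coupled processors with arbitrary positive assistance rates.
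\end{abstract}

\keywords{Conditional independence, coupled processor, mutual deficit coverage, oscillating random walk, stochastic decomposition, time reversal}
\maketitle

\section{Introduction}
In the risk model of Ivanovs and Boxma~\cite{IB}, a deficit of company $i$ is covered at once by the other company, which pays $r_i$ per unit transferred. Let $U_{r_1,r_2}$ be the least initial capital of the first company that ensures joint survival when the second starts from zero. For independent compound Poisson drivers under a safety loading condition, Ivanovs~\cite[Thm.~1]{I} discovered that
\begin{equation}\label{eq:old}
U_{r_1,r_2}\eqd U_{r_1,0}+U'_{0,r_2},
\end{equation}
with independent terms on the right. His proof uses the Wiener--Hopf solution of a kernel equation from~\cite{IB}, which builds on~\cite{BI,CB}. He asked for a probabilistic proof, and for other models with such decompositions.

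We show that~\eqref{eq:old} is the total-mass case of a factorization of the joint law of all the deficits. Give the first company an exponential initial capital and the second none. Then, conditionally on survival, the deficits of the first company are independent of the deficits of the second, although every payment brings the payer closer to a deficit of its own. Proportional costs play no role in this. Each company may have its own contract, which prices a rescue by an arbitrary function of that company's deficits so far. Examples are fixed fees, aggregate deductibles, penalties for repeated rescues and limits on their number. The pair of capitals is then in general not Markov. We keep compound Poisson drivers and assume that at least one has positive mean, but they need not be independent.

The proof measures capital in units of time, so that the deficits of each company generate a one-dimensional walk. The two walks are independent. At most one order of interleaving their steps is compatible with survival, and whether it exists depends only on the two minima. This gives the factorization and identifies both factors.

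Several ingredients have precedents. The passage from capital to time is the probabilistic form of the substitution used in~\cite{CB,BI} to annihilate the kernel; its interpretation by first passage times is in~\cite[\S5]{I}. The interleaved walk is a relative of Kemperman's oscillating walk~\cite{Ke}, and the role of running minima in a greedy interleaving is familiar from bandit problems~\cite{Ma}. Common claims are handled by deleting excursions, in the spirit of the contraction of busy periods in~\cite{BBRW}; no novelty is claimed for this auxiliary step. For the queue we follow the set of surviving capitals backwards in time; see~\cite{BS,Ra} for other multivariate dualities based on time reversal. Related questions on boundary contacts of lattice walks in the quadrant are studied in~\cite{BOR,HR}, and~\cite{BOR} expresses some models with two interacting boundaries through models with one.

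We describe the models in \S\ref{sec:models} and state the results in \S\ref{sec:results}. The risk results are proved in \S\ref{sec:proofs} and the queueing result in \S\ref{sec:duality}.

\section{The models}\label{sec:models}
Claims $J=(J_1,J_2)$ arrive according to a Poisson point process with intensity $\D t\,\Pi(\D J)$, where $\Pi$ is a finite measure on $\R_+^2\setminus\{0\}$. The driver is
\[X(t)=(X_1(t),X_2(t))=(t,t)-(\text{sum of the claims in }(0,t]).\]
Unit premium rates are no restriction, since each company may use its own monetary unit. A claim is \emph{common} if $J_1,J_2>0$. The components of $X$ are independent exactly when there are no common claims. We put $\mu_i=\e X_i(1)\in[-\infty,1]$ and assume throughout that
\begin{equation}\label{eq:ass}
\max(\mu_1,\mu_2)>0.
\end{equation}
This is implied by the safety loading condition of~\cite{I}.

The letter $j$ always denotes the index other than $i$. We write $x^\pm=\max(\pm x,0)$, $\inf\emptyset=\min\emptyset=\infty$ and $e^{-\infty}=0$. Vectors are compared componentwise, and $\overline X$ is the componentwise running supremum.

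The following classical facts will be used, see~\cite{AA,Ky}. Let $Z$ be a unit drift minus a compound Poisson process with positive jumps, and let $\mu=\e Z(1)$. Then $Z$ stays non-negative with probability $\mu^+$, and $\inf Z=-\infty$ a.s.\ if $\mu\leq0$. The passage times $\tau(a)=\inf\{t:Z(t)>a\}$ form a possibly killed subordinator, and
\begin{equation}\label{eq:passage}
\e e^{-\theta\tau(a)}=e^{-sa}\qquad\text{whenever $s>0$ and }\theta=\log\e e^{sZ(1)}>0.
\end{equation}

\subsection{Coupled risk processes}
The capitals follow the increments of $X$ until a claim $J$ takes them to a point $y$ with $y_i<0$. Company $i$ then has the deficit $\delta=-y_i$, and the \emph{entry} $e=(J,\delta)$ is appended to its \emph{record}. A \emph{contract} $g_i$ is a measurable function from finite non-empty sequences of entries to $[0,\infty]$. If the record of company $i$ is now $(e_1,\dots,e_k)$, then company $i$ restarts from $0$ and company $j$ restarts from
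\[y_j-g_i(e_1,\dots,e_k).\]
If this amount is non-negative, the deficit is \emph{covered}. Otherwise ruin occurs. In particular, as in~\cite{IB}, a claim that makes both capitals negative causes ruin.

Let $\surv$ be the event that ruin never occurs. On $\surv$ let $R_i$ be the complete record of company $i$, an ordered sequence that may be empty, finite or infinite. We write $\p_y$ for the law of the model started from $y\in\R_+^2$. The contract $0$ refills a company free of charge, so $(g_1,0)$ and $(0,g_2)$ are the models with one-way interaction.

A \emph{tariff} is a contract of the form $\gamma(\delta_k)$, where $\delta_k$ is the current deficit and $\gamma:(0,\infty)\to[0,\infty]$ is non-decreasing. A rate $r\in[0,\infty]$ is identified with the tariff $\gamma(\delta)=r\delta$. The model of~\cite{I} is the case of two rates and no common claims.

\subsection{Coupled queueing processes}
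Here a claim $J$ brings work $J_i$ to queue~$i$. Each server works at unit speed, except that server $j$ works at speed $1+\rho_i$ while queue $i$ is empty, where $\rho_1,\rho_2\in(0,\infty)$. Let $W(t)=(W_1(t),W_2(t))$ be the workload of the initially empty system. When the system is stable, $W(t)$ converges in law to the stationary workload $(W_1,W_2)$.

\section{Independence of the records and stochastic decompositions}\label{sec:results}

\subsection{Factorization in risk}
For $s>0$ and measurable sets of records $A_1,A_2$ define
\[Q_s^{g_1,g_2}(A_1,A_2)=\int_0^\infty se^{-su}\,\p_{(u,0)}(\surv,\ R_1\in A_1,\ R_2\in A_2)\,\D u.\]
This corresponds to an independent exponential initial capital of rate $s$ for the first company and zero capital for the second. Our main result is the following.

\begin{thm}\label{thm:main}
Assume~\eqref{eq:ass}. For all contracts $g_i,g_i'$, all measurable sets $A_i,A_i'$ and all $s>0$,
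\begin{equation}\label{eq:main}
Q_s^{g_1,g_2}(A_1,A_2)\,Q_s^{g_1',g_2'}(A_1',A_2')=Q_s^{g_1,g_2'}(A_1,A_2')\,Q_s^{g_1',g_2}(A_1',A_2).
\end{equation}
In particular, suppose that survival has positive probability in the model $(g_1,g_2)$ with these initial capitals. Then $R_1$ and $R_2$ are independent given~$\surv$. The conditional law of $R_1$ is the same as in the model $(g_1,0)$, and that of $R_2$ is the same as in the model $(0,g_2)$.
\end{thm}

For instance, the total amounts received by the two companies are conditionally independent, and so are the numbers of rescues. To our knowledge this is new even for independent drivers and proportional costs. For left-continuous tariffs the theorem also holds when both companies start from zero, see Remark~\ref{rem:origin}.

\subsection{Stochastic decompositions in risk}
Under tariffs, more initial capital means smaller deficits, smaller payments and larger capitals at all times. Survival is therefore monotone in the initial capitals, and we define
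\[U_{\gamma_1,\gamma_2}=\inf\{u\geq0:\text{the companies survive from }(u,0)\}\in[0,\infty].\]
A prime on a random variable indicates that it is built from an independent copy of~$X$.

\begin{cor}\label{cor:U}
Assume~\eqref{eq:ass}. For all tariffs $\gamma_i,\gamma_i'$,
\begin{equation}\label{eq:four}
U_{\gamma_1,\gamma_2}+U'_{\gamma_1',\gamma_2'}\eqd U_{\gamma_1,\gamma_2'}+U'_{\gamma_1',\gamma_2}.
\end{equation}
If $X_1$ and $X_2$ are independent, then $U_{0,0}=0$ and hence
\begin{equation}\label{eq:three}
U_{\gamma_1,\gamma_2}\eqd U_{\gamma_1,0}+U'_{0,\gamma_2}.
\end{equation}
If they are dependent and $\p(U_{\gamma_1,\gamma_2}<\infty)>0$, then~\eqref{eq:three} fails, so the additional term $U'_{0,0}$ supplied by~\eqref{eq:four} cannot be omitted.
\end{cor}

All three identities of~\cite[Thm.~1]{I} are instances of~\eqref{eq:three}. Finite rates give~\eqref{eq:old}, and $\gamma_1=\infty$ gives $U_{\infty,r_2}\eqd U_{\infty,0}+U'_{0,r_2}$. For $\gamma_2=\infty$, note that $U_{0,\infty}$ vanishes if $X_2$ stays non-negative, and that otherwise $U_{0,\infty}=U_{r_1,\infty}=\infty$. So, when $\mu_2>0$, the law of $U_{r_1,\infty}$ given $U_{0,\infty}=0$ is that of $U_{r_1,0}$.

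\subsection{The two factors}\label{sec:factors}
We first remove the common claims. Let $t$ be the epoch of the first common claim, and let $t'$ be the first later time at which $X_1$ or $X_2$ is back at its level at time~$t-$. Delete the interval $[t,t')$, repeat the procedure from $t'$, and close all the gaps. Call the resulting process~$X^*$. By Lemma~\ref{lem:delete} below its components are independent, and the long-run fraction of retained time is a constant $\chi\in(0,1]$. For independent drivers we simply have $X^*=X$ and $\chi=1$. Put
\[\tau_i(a)=\inf\{t:X_i^*(t)>a\},\qquad a\in[0,\infty].\]

Let $\widetilde R_i=(e_k)_{1\leq k\leq N_i}$ be the record of company $i$ in isolation: it starts from $0$, is driven by $X_i$, is reset to $0$ at each deficit, and never pays. At the start and after each entry this record terminates with probability $\mu_i^+$, independently of the past. Given $\widetilde R_i$, take independent variables $\alpha_k,\beta_k$ such that, with $e_k=(J,\delta)$,
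\begin{itemize}
\item $\alpha_k$ has the law of $\tau_i(J_i-\delta)$ conditioned to be finite,
\item $\beta_k$ has the law of $\tau_j\big(J_j+g_i(e_1,\dots,e_k)\big)$, and may be infinite.
\end{itemize}
These are the times the two companies need to earn what they lose at the $k$th deficit of company~$i$. Define
\[S_i(k)=\sum_{n=1}^k(\alpha_n-\beta_n),\qquad I_i=\inf_{1\leq k\leq N_i}S_i(k)\in[-\infty,\infty].\]
The constructions for $i=1$ and $i=2$ are carried out independently. Note that the law of $(\widetilde R_i,I_i)$ involves the contract $g_i$ only.

\begin{thm}\label{thm:formula}
Assume~\eqref{eq:ass}, and let $s>0$ be such that $\theta=\log\e e^{sX_1^*(1)}>0$. For all contracts and all measurable $A_1,A_2$,
\begin{equation}\label{eq:formula}
Q_s^{g_1,g_2}(A_1,A_2)=\frac{s}{\chi\theta}\;\e\big[1-e^{-\theta I_1^+};\widetilde R_1\in A_1\big]\;\e\big[e^{-\theta I_2^-};\widetilde R_2\in A_2\big].
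\end{equation}
\end{thm}

The condition on $s$ holds for all large $s$, and for all $s>0$ if $\mu_1\geq0$. Under tariffs $S_1$ and $S_2$ are ordinary, possibly killed, random walks.

\subsection{Stochastic decomposition in queueing}
The queueing decomposition of~\cite[Thm.~2]{I} requires independent inputs, $\rho_1\rho_2<1$ and $\mu_1,\mu_2>0$. It was left open there whether some other quantity decomposes when $\rho_1\rho_2>1$. One such quantity is $W_1+W_2/\rho_1$, the time the first server would need to clear both queues alone.

\begin{thm}\label{thm:queue}
Assume~\eqref{eq:ass}. For $\rho_1,\rho_2\in(0,\infty)$, the variable $W_1(t)+W_2(t)/\rho_1$ converges in law on $[0,\infty]$, as $t\to\infty$, to
\[Z_{\rho_1,\rho_2}\eqd U_{1/\rho_2,1/\rho_1}.\]
Consequently, for all positive finite assistance rates,
\[Z_{\rho_1,\rho_2}+Z'_{\rho_1',\rho_2'}\eqd Z_{\rho_1,\rho_2'}+Z'_{\rho_1',\rho_2}.\]
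For independent inputs we also have $Z_{\rho_1,\rho_2}\eqd U_{1/\rho_2,0}+U'_{0,1/\rho_1}$.
\end{thm}

For a stable system $Z_{\rho_1,\rho_2}\eqd W_1+W_2/\rho_1$. If moreover the inputs are independent and $\rho_1\rho_2\neq1$, the first assertion can also be checked by comparing the transforms in~\cite{BI} and~\cite{IB}.

\section{Proofs via reduction to two independent walks}\label{sec:proofs}
Let $B_i=\{y\in\R_+^2:y_i=0\}$ and $B=B_1\cup B_2$, and let $m$ be the length measure on~$B$. After a covered deficit of company $i$ the capitals lie in~$B_i$. For $x,y\in\R_+^2$ put
\[\zeta_y=\inf\{t:y+X(t)\notin\R_+^2\},\qquad \eta_x=\inf\{t\geq0:x-X(t)\in B\}.\]
The process $x-X$ has no negative jumps, so it stays in $\R_+^2$ up to time $\eta_x$. If $\mu_i>0$ then $\e\eta_x\leq x_i/\mu_i$, so $\eta_x$ is finite by~\eqref{eq:ass}. Let $H(x,\cdot)$ be the law of $x-X(\eta_x)$, and let $\pi(y)=\p(\zeta_y=\infty)$.

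\subsection{Time reversal and common claims}
We start with a form of the classical duality lemma.

\begin{lemma}\label{lem:reverse}
For measurable $h\geq0$,
\begin{equation}\label{eq:rev2}
\int_B m(\D y)\,\e\int_0^{\zeta_y}h(y,y+X(t))\,\D t=\int_{\R_+^2}\D x\int_B H(x,\D y)\,h(y,x).
\end{equation}
For a one-dimensional process $Z$ as in~\eqref{eq:passage}, with $T=\inf\{t:Z(t)<0\}$,
\begin{equation}\label{eq:rev1}
\e\int_0^Th(t,Z(t))\,\D t=\int_0^\infty\e[h(\tau(a),a);\tau(a)<\infty]\,\D a.
\end{equation}
\end{lemma}
\begin{proof}
Reversing the increments on $[0,t]$ preserves the law of the path and its endpoint. It turns $\{T>t\}$ into $\{\overline Z(t)=Z(t)\}$, up to a null set. Since $\D\overline Z(t)=\ind\{\overline Z(t)=Z(t)\}\D t$, the substitution $a=\overline Z(t)$ gives~\eqref{eq:rev1}.

For $y=(0,y_2)\in B_1$ the same reversal turns $\{\zeta_y>t\}$ into
\[\{\overline X_1(t)=X_1(t),\ \overline X_2(t)\leq y_2+X_2(t)\}.\]
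Integrate over $y_2$ and $t$, and on each path substitute $x_2=y_2+X_2(t)$ and then $x_1=\overline X_1(t)$. For almost every $x$, the time $t$ is now the first time at which $X_1$ reaches $x_1$, and $y=x-X(t)$. The remaining conditions are $t<\infty$ and $\overline X_2(t)\leq x_2$. For almost every $x$ they say that $x-X$ enters $B$ through $B_1$, and then $t=\eta_x$. This proves~\eqref{eq:rev2} with $B_1$ in place of $B$. The case of $B_2$ is symmetric. Since $m$ does not charge the origin, neither side of these two identities does, and we may add them.
\end{proof}

\begin{lemma}\label{lem:delete}
The process $X^*$ has the following properties.
\begin{enumerate}
\item[(a)] Its components are independent, and each is a unit drift minus a compound Poisson process with positive jumps. The retained fraction of $[0,t]$ converges a.s.\ to a constant $\chi\in(0,1]$, and $\e X_i^*(1)=\mu_i/\chi$.
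\item[(b)] We have $\sup X_i^*=\sup X_i$, and $X^*$ has the same kernel $H$ as $X$.
\item[(c)] If $\mu_1,\mu_2>0$, then $\pi=\chi\pi^*$ on $B$, where $\pi^*$ is the analogue of $\pi$ for~$X^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the strong Markov property, each retained common claim $J$ is replaced by a claim with law $H(J,\cdot)$, independently of the rest of the retained path. So $X^*$ has the same form as $X$, with claim measure $\int\Pi(\D J)H(J,\cdot)$, zero claims being ignored. This measure is carried by the axes, whence the independence. By the strong law of large numbers, the deleted time per unit of retained time tends to $\int\Pi(\D J)\e\eta_J$. This is finite, because $\e\eta_J\leq J_i/\mu_i$ and $\int J_i\Pi(\D J)<1$ when $\mu_i>0$. Thus $1/\chi=1+\int\Pi(\D J)\e\eta_J$. Comparing the strong laws for $X$ and $X^*$ completes~(a).

On a deleted interval $[t,t')$ both components of $X$ are strictly below their values at $t-$. Hence $\overline X$ is constant there, and $x-X$ cannot enter $B$ there for the first time. This gives~(b).

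For (c), extend the claim process to the whole time axis and consider $V(t)=\sup_{-\infty<r\leq t}X(r)-X(t)$. This process is finite, stationary and ergodic, and $\p(V(0)\leq y)=\pi(y)$ by time reversal. It equals $\overline X(t)-X(t)$ for all large $t$, because both components of $X$ tend to infinity. So $\pi(y)$ is the long-run fraction of time during which $\overline X-X\leq y$, and the same is true for $\pi^*$ and $X^*$. On deleted intervals both components of $\overline X-X$ are positive, so the inequality fails there if $y\in B$. At retained times $\overline X-X$ agrees with its counterpart for $X^*$. This proves~(c).
\end{proof}

Define a measure on entries $e=(J,\delta)$ by
\[\nu_i(\D e)=\Pi(\D J)\,\ind\{0<\delta<J_i\}\,\D\delta.\]
The compensation formula, \eqref{eq:rev1} for $Z=X_i$, and Lemma~\ref{lem:delete}(b) show that the first entry of $\widetilde R_i$ has the possibly defective law
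\begin{equation}\label{eq:entry}
\p(N_i\geq1,\ e_1\in\D e)=\p(\tau_i(J_i-\delta)<\infty)\,\nu_i(\D e).
\end{equation}
Each further entry has the same law, given the preceding ones.

\subsection{From capital to time}
For $x\in[0,\infty]^2$ define a sub-probability measure on $\R$ by
\[\kappa_x(\D\xi)=\p\big(\tau_1(x_1)<\infty,\ \tau_2(x_2)<\infty,\ \tau_1(x_1)-\tau_2(x_2)\in\D\xi\big).\]
These measures satisfy
\begin{equation}\label{eq:kappa}
\kappa_{x+z}=\kappa_x*\kappa_z,\qquad\qquad \int_BH(x,\D y)\,\kappa_y=\kappa_x\quad(x\in\R_+^2).
\end{equation}
The first identity holds because $\tau_1,\tau_2$ are independent, possibly killed, subordinators. For the second, apply the strong Markov property of $X^*$ at the time when $x-X^*$ enters $B$. Neither passage occurs before this time, so it cancels in the difference. The entrance point has law $H(x,\cdot)$ by Lemma~\ref{lem:delete}(b).

Let $T_i=\inf\{t:X_i^*(t)<0\}$. For a bounded measurable $\varphi\geq0$ on $B$ and $\sigma>0$ put
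\[M\varphi(\sigma)=\e[\varphi(X_1^*(\sigma),0);T_1>\sigma],\qquad M\varphi(-\sigma)=\e[\varphi(0,X_2^*(\sigma));T_2>\sigma].\]
With $L_1=(-\infty,0)$ and $L_2=(0,\infty)$, identity~\eqref{eq:rev1} reads
\begin{equation}\label{eq:M}
\int_{B_i}m(\D y)\,\varphi(y)\,\kappa_y(\D\sigma)=\ind\{\sigma\in L_i\}\,M\varphi(\sigma)\,\D\sigma,\qquad i=1,2.
\end{equation}
We need two evaluations. By Lemma~\ref{lem:delete}(a),
\begin{equation}\label{eq:Mone}
M1(+\infty)=\mu_1^+/\chi,\qquad M1(-\infty)=\mu_2^+/\chi.
\end{equation}
Next, independence and the Markov property show that $M\pi^*$ is the constant $\p(T_1=\infty)\p(T_2=\infty)$. Hence Lemma~\ref{lem:delete}(c) gives
\begin{equation}\label{eq:Mpi}
M\pi\equiv\mu_1\mu_2/\chi\qquad\text{if }\mu_1,\mu_2>0.
\end{equation}

The key point is that $M$ turns the passage from one deficit to the next into a single step of a walk. Let $Y^{(n)}$ denote the capitals just after the $n$th covered deficit, counting both companies, and let $Y^{(0)}$ be the initial capitals. If $e=(J,\delta)$ is the first entry of company $i$, then at that claim the capitals drop by the vector $z(e)$ with
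\[z_i(e)=J_i-\delta,\qquad z_j(e)=J_j+g_i(e).\]

\begin{lemma}\label{lem:step}
Let $\varphi_e(y)\geq0$ be bounded and jointly measurable. For $y\in B$ let
\[v(y)=\e_y\big[\varphi_e(Y^{(1)});\ \text{the first deficit belongs to company $i$ and is covered}\big],\]
where $e$ is the entry of that deficit. Then for almost every $\sigma\in\R$,
\[Mv(\sigma)=\int\nu_i(\D e)\int\kappa_{z(e)}(\D\xi)\,\ind\{\sigma-\xi\in L_i\}\,M\varphi_e(\sigma-\xi).\]
\end{lemma}
\begin{proof}
By the compensation formula, $v(y)=\e\int_0^{\zeta_y}b(y+X(t))\D t$, where
\[b(x)=\int\Pi(\D J)\,\ind\{J_i>x_i,\ x\geq z(e)\}\,\varphi_e(x-z(e)),\qquad e=(J,J_i-x_i).\]
From~\eqref{eq:rev2} and the second identity in~\eqref{eq:kappa} we get the equality of measures
\[\int_Bm(\D y)\,v(y)\,\kappa_y=\int_{\R_+^2}\D x\,b(x)\,\kappa_x.\]
For fixed $J$ substitute $\delta=J_i-x_i$, and then, for fixed $\delta$, substitute $y_j=x_j-z_j(e)$. Both substitutions preserve Lebesgue measure, and $x=y+z(e)$ with $y$ ranging over the whole of $B_i$. By the first identity in~\eqref{eq:kappa}, the right-hand side equals
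\[\int\nu_i(\D e)\;\kappa_{z(e)}*\int_{B_i}m(\D y)\,\varphi_e(y)\,\kappa_y.\]
Entries with $g_i(e)=\infty$ contribute nothing to either expression. Now take densities using~\eqref{eq:M}.
\end{proof}

\subsection{Interleaving the two walks}
A word with $k$ letters $1$ and $l$ letters $2$ is a lattice path from $(0,0)$ to $(k,l)$, in which the letter $i$ increases the $i$th coordinate. Given real numbers $a_0,\dots,a_k$ and $b_0,\dots,b_l$, call the word \emph{admissible} if $a_p>b_q$ whenever the path enters $(p,q)$ by a letter $1$, and $a_p<b_q$ whenever it enters $(p,q)$ by a letter $2$.

\begin{lemma}\label{lem:merge}
Suppose that $a_0<b_0$ and that $a_p\neq b_q$ for all $p,q$. There is exactly one admissible word if
\begin{equation}\label{eq:merge}
a_0<\min_{0\leq q\leq l}b_q<\min_{1\leq p\leq k}a_p,
\end{equation}
and there is none otherwise.
\end{lemma}
\begin{proof}
The endpoint of an admissible path determines its last letter, so there is at most one such path.

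Condition~\eqref{eq:merge} holds for the endpoint $(0,0)$, and admissible steps preserve it. Indeed, a letter $1$ brings a new $a_p$ that exceeds the current $b_q$, and hence the minimum of the $b$'s so far. A letter $2$ brings a new $b_q>a_p\geq a_0$. So~\eqref{eq:merge} is necessary.

Conversely, assume~\eqref{eq:merge}. Starting from $(k,l)$, lower $p$ if $a_p>b_q$ and lower $q$ otherwise, until $(0,0)$ is reached. We must check that no index becomes negative. If $p=0$ and $q\geq1$, then $a_0<b_q$ and it is $q$ that is lowered. Let $q_*$ minimize $b_q$. While $p\geq1$ we have $a_p>b_{q_*}$, so $q$ cannot go below $q_*$. Thus the procedure reaches $(0,0)$, and the path it traces is admissible.
\end{proof}

Let $D_{k,l}$ be the event that the first $k+l$ deficits occur and are covered, and that exactly $k$ of them belong to the first company. Write $R|_k$ for the first $k$ entries of a record $R$. For bounded measurable $f_1,f_2,\varphi\geq0$ and $y\in B$ define
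\[v_{k,l}(y)=\e_y\big[f_1(R_1|_k)f_2(R_2|_l)\,\varphi(Y^{(k+l)});\ D_{k,l}\big].\]
The entries appearing here are defined on $D_{k,l}$ even if ruin occurs later.

\begin{lemma}\label{lem:finite}
For almost every $\sigma>0$,
\begin{equation}\label{eq:finite}
Mv_{k,l}(\sigma)=\e\big[f_1(\widetilde R_1|_k)f_2(\widetilde R_2|_l)\,M\varphi\big(\sigma+S_2(l)-S_1(k)\big);\ C_{k,l}\big],
\end{equation}
where
\[C_{k,l}=\Big\{N_1\geq k,\ N_2\geq l,\ 0<\sigma+\min_{0\leq q\leq l}S_2(q)<\min_{1\leq p\leq k}S_1(p)\Big\}.\]
\end{lemma}
\begin{proof}
Write $v_{k,l}=\sum_wv_w$, where the word $w$ lists the companies to which the first $k+l$ deficits belong. We claim that, for almost every $\sigma\in\R$, the value $Mv_w(\sigma)$ is given by the right-hand side of~\eqref{eq:finite} with $C_{k,l}$ replaced by the following event: $N_1\geq k$, $N_2\geq l$, both $S_1(k)$ and $S_2(l)$ are finite, and $w$ is admissible for
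\[a_p=S_1(p),\qquad b_q=\sigma+S_2(q).\]

We use induction on the length of $w$, for all contracts and all $f_1,f_2$ at once. For the empty word there is nothing to prove. Let $w=iw'$. By the strong Markov property of $X$, the function $v_w$ has the form considered in Lemma~\ref{lem:step}. Here $\varphi_e$ is the function $v_{w'}$ for the contract $g_i(e,\cdot)$ and the test function $f_i(e,\cdot)$, with $g_j$ and $f_j$ unchanged. By~\eqref{eq:entry} and the definition of $\alpha_1,\beta_1$,
\[\nu_i(\D e)\,\kappa_{z(e)}(\D\xi)=\p\big(N_i\geq1,\ e_1\in\D e,\ (-1)^{i-1}S_i(1)\in\D\xi\big),\qquad\xi\in\R.\]
So Lemma~\ref{lem:step} replaces $\sigma$ by $\sigma-S_1(1)$, required to be negative, if $i=1$. It replaces $\sigma$ by $\sigma+S_2(1)$, required to be positive, if $i=2$. These requirements are the admissibility of the first letter. Given its first entry $e$ and its first step, the rest of construction $i$ in \S\ref{sec:factors} is the same construction for the contract $g_i(e,\cdot)$, and construction $j$ is independent of it. Inserting the induction hypothesis for $M\varphi_e$ proves the claim. Exceptional null sets cause no difficulty, since equality of measures is preserved by convolution and by integration over~$e$.

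By Fubini's theorem, for almost every $\sigma$ there is a.s.\ no tie between finite values $a_p$ and $b_q$. For $\sigma>0$ we have $a_0<b_0$. It remains to sum over $w$ using Lemma~\ref{lem:merge}, and to note that $S_1(k)$ and $S_2(l)$ are finite on $C_{k,l}$.
\end{proof}

\subsection{Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Both sides of~\eqref{eq:formula} are finite measures in each $A_i$. We may therefore assume that $A_i$ consists of the records that have at least $n_i\geq0$ entries, the first $n_i$ of which lie in a given measurable set. Let $f_i=\ind_{A_i}$ and
\[v(y)=\p_y(\surv,\ R_1\in A_1,\ R_2\in A_2).\]
We shall prove that for almost every $\sigma>0$,
\begin{equation}\label{eq:key}
Mv(\sigma)=\chi^{-1}\,\p\big(\widetilde R_1\in A_1,\ \widetilde R_2\in A_2,\ 0<\sigma-I_2^-<I_1\big).
\end{equation}
This suffices. Indeed, multiply by $e^{-\theta\sigma}$ and integrate over $\sigma>0$. By~\eqref{eq:M} and~\eqref{eq:passage} the left-hand side becomes $\int_0^\infty e^{-su}v(u,0)\D u$. On the right we use
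\[\int_0^\infty e^{-\theta\sigma}\ind\{0<\sigma-I_2^-<I_1\}\,\D\sigma=\theta^{-1}\big(1-e^{-\theta I_1^+}\big)e^{-\theta I_2^-}\]
and the independence of the two constructions, which gives~\eqref{eq:formula}.

\emph{Case 1: $\mu_1,\mu_2>0$.} Let $v_\infty(y)$ be the probability that infinitely many deficits are covered. Lemma~\ref{lem:finite} with all test functions equal to $1$ gives, for almost every $\sigma>0$ and all $n$,
\[Mv_\infty(\sigma)\leq\sum_{k+l=n}(1-\mu_1)^k(1-\mu_2)^l.\]
So $Mv_\infty=0$ almost everywhere on $(0,\infty)$. Now take $f_i=\ind_{A_i}$ and $\varphi=\pi$. Then $v_{k,l}$ is the contribution to $v$ of records of lengths exactly $k$ and $l$, so that $0\leq v-\sum_{k,l}v_{k,l}\leq v_\infty$. By~\eqref{eq:finite} and~\eqref{eq:Mpi},
\[Mv(\sigma)=\chi^{-1}\sum_{k,l\geq0}\mu_1\mu_2\,\e\big[f_1(\widetilde R_1|_k)f_2(\widetilde R_2|_l);C_{k,l}\big].\]
Given the first $k$ and $l$ stages of the two constructions, $\mu_1\mu_2$ is the probability that $N_1=k$ and $N_2=l$. Since $\inf_{0\leq q\leq N_2}S_2(q)=-I_2^-$, we obtain~\eqref{eq:key}.

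For the remaining cases we first show that
\begin{equation}\label{eq:spread}
\p(|S_i(k)|\leq c)\to0\quad\text{as }k\to\infty,\qquad\text{if }\mu_i\leq0\text{ and }c<\infty.
\end{equation}
Here $N_i=\infty$. The passage time $\tau_i(a)$ conditioned to be finite has the law of $\hat\tau(a)$, where $\hat\tau$ is the subordinator $\tau_i$ with its killing removed. It is not deterministic, because $X_i^*$ has jumps. Given $\widetilde R_i$ and the $\beta$'s, the sum $\alpha_1+\dots+\alpha_k$ has the law of $\hat\tau(h_k)$, where $h_k$ is the sum of $J_i-\delta$ over the first $k$ entries. These summands are i.i.d.\ and positive, so $h_k\to\infty$ a.s. The largest probability that a sum of $n$ i.i.d.\ non-degenerate variables gives to an interval of fixed length tends to $0$ as $n\to\infty$, see~\cite[Ch.~III]{Pe}. Applying this to the unit increments of $\hat\tau$ and using bounded convergence, we get~\eqref{eq:spread}.

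If some $\mu_i\leq0$, then $\inf X_i=-\infty$, and survival is a.s.\ the event that infinitely many deficits are covered. Take $f_i=\ind_{A_i}$ and $\varphi=1$. By the form of the sets $A_i$, the functions $\sum_{k+l=n}v_{k,l}\leq1$ converge pointwise to $v$. Hence
\begin{equation}\label{eq:limit}
Mv(\sigma)=\lim_{n\to\infty}\sum_{k+l=n}Mv_{k,l}(\sigma).
\end{equation}

\emph{Case 2: $\mu_1\leq0<\mu_2$.} By~\eqref{eq:finite}, the term with index $l$ in~\eqref{eq:limit} is at most $(1-\mu_2)^l$. We may thus let $k\to\infty$ for each $l$ separately. On $C_{k,l}$ with $k\geq1$ the variable $S_2(l)$ is finite and $S_1(k)>0$. So~\eqref{eq:spread} and~\eqref{eq:Mone} allow us to replace the factor $M1(\sigma+S_2(l)-S_1(k))$ by $\mu_2/\chi$ in the limit. For almost every $\sigma$ there are a.s.\ no ties between the limiting finite minima, and therefore
\[Mv_{k,l}(\sigma)\to\frac{\mu_2}{\chi}\,\e\Big[f_1(\widetilde R_1)f_2(\widetilde R_2|_l);\ N_2\geq l,\ 0<\sigma+\min_{0\leq q\leq l}S_2(q)<I_1\Big].\]
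As before, the factor $\mu_2$ turns $\{N_2\geq l\}$ into $\{N_2=l\}$. Summation over $l$ gives~\eqref{eq:key}.

\emph{Case 3: $\mu_2\leq0<\mu_1$.} Now the term with index $k$ is at most $(1-\mu_1)^k$, and we let $l\to\infty$. On $C_{k,l}$ the variable $S_1(k)$ is finite and $S_2(l)>-\sigma$, so the factor $M1$ may be replaced by $\mu_1/\chi$. For almost every $\sigma$,
\[Mv_{k,l}(\sigma)\to\frac{\mu_1}{\chi}\,\e\Big[f_1(\widetilde R_1|_k)f_2(\widetilde R_2);\ N_1\geq k,\ 0<\sigma-I_2^-<\min_{1\leq p\leq k}S_1(p)\Big].\]
Summation over $k$ gives~\eqref{eq:key} again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $s$, formula~\eqref{eq:formula} is a product of a function of $(g_1,A_1)$ and a function of $(g_2,A_2)$, and~\eqref{eq:main} follows. Both sides of~\eqref{eq:main} are analytic in $s>0$, so it holds for all $s>0$.

Let $*$ denote the set of all records. Under the contracts $(0,0)$ there is no ruin if one of the $X_i$ stays non-negative, so $Q_s^{0,0}(*,*)\geq\max(\mu_1,\mu_2)>0$. By~\eqref{eq:main},
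\[Q_s^{g_1,g_2}(A_1,A_2)\,Q_s^{0,0}(*,*)=Q_s^{g_1,0}(A_1,*)\,Q_s^{0,g_2}(*,A_2).\]
Dividing by the same identity with $A_1=A_2=*$ yields the remaining assertions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:U}]
By monotonicity, $Q_s^{\gamma_1,\gamma_2}(*,*)=\e e^{-sU_{\gamma_1,\gamma_2}}$. These transforms determine laws on $[0,\infty]$, so~\eqref{eq:main} implies~\eqref{eq:four}. Without common claims there is no ruin in the model $(0,0)$, which gives~\eqref{eq:three}.

With common claims there is an $\varepsilon>0$ such that, with positive probability, the first claim arrives before time $\varepsilon$ and has both components above $2\varepsilon$. On this event $U_{0,0}\geq\varepsilon$, so $\e e^{-sU_{0,0}}<1$. By~\eqref{eq:four}, the transforms of the two sides of~\eqref{eq:three} differ by this factor. They are therefore unequal unless $U_{\gamma_1,\gamma_2}=\infty$ a.s.
\end{proof}

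\begin{rem}\label{rem:origin}
For left-continuous tariffs, Theorem~\ref{thm:main} also holds for the initial capitals $(0,0)$. To see this, fix the claims and start from $(u,0)$ with $u\downarrow0$. The capitals decrease, while the deficits and payments increase. By left-continuity and induction over the claims, they converge to their values for $u=0$, and the indicator of survival converges as well. A claim that causes no deficit for $u=0$ causes none for $u>0$. Hence $\e_{(u,0)}[f_1(R_1)f_2(R_2);\surv]$ converges to its value at $u=0$ whenever $f_i$ is a bounded continuous function of the first $n_i$ entries, set to zero on shorter records. Such functions determine finite measures on records, so we may let $s\to\infty$ in~\eqref{eq:main}.
\end{rem}

\section{Duality between the two models}\label{sec:duality}
\begin{proof}[Proof of Theorem~\ref{thm:queue}]
Consider the risk model with rates $r_1=1/\rho_2$ and $r_2=1/\rho_1$. A claim taking the capitals to $y$ does not cause ruin exactly when $y$ belongs to
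\[K=\{y\in\R^2:y_2\geq r_1y_1^--y_1^+/r_2\}.\]
If $y_i\leq0$, then $y\in K$ is equivalent to $y_j+r_iy_i\geq0$. Moreover, $w+K\subset K$ for $w\in\R_+^2$. We make two observations about $x,w\in\R_+^2$.

First, a claim $J$ and the ensuing transfer take $x$ into $w+K$ without ruin if and only if $x\in w+J+K$. This is clear if $y=x-J\geq0$. If $y_i<0$, the transfer moves $y$ to the point $y'$ with $y_i'=0$ and $y_j'=y_j+r_iy_i$. Both $y-w$ and $y'-w$ have a non-positive $i$th coordinate, so each of them lies in $K$ exactly when $y_j+r_iy_i\geq w_j+r_iw_i$. This inequality also excludes ruin.

Second, $x+(h,h)\in w+K$ if and only if $x\in w(h)+K$, where $w(h)$ is the workload reached from $w$ after time $h$ without arrivals. It is enough to check this on each linear piece of $w(\cdot)$. While both queues are non-empty, $w(h)=w-(h,h)$ and there is nothing to prove. If $w_j=0$, then
\[(w+K)\cap\R_+^2=\{x\in\R_+^2:x_i+\rho_jx_j\geq w_i\},\]
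and the assertion follows from $w_i(h)=(w_i-(1+\rho_j)h)^+$.

Apply these observations backwards from time $t$, starting with $w=0$. They show that the companies survive up to time $t$ from $x\in\R_+^2$ if and only if $x\in\widehat W(t)+K$. Here $\widehat W(t)$ is the workload at time $t$ of an initially empty system fed with the claims of $(0,t]$ in reversed time, so $\widehat W(t)\eqd W(t)$. Finally, $(u,0)\in w+K$ if and only if $u\geq w_1+r_2w_2$. Hence $\widehat W_1(t)+\widehat W_2(t)/\rho_1$ is the least $u$ ensuring survival up to time $t$ from $(u,0)$. It increases to $U_{r_1,r_2}$ as $t\to\infty$, which proves the first assertion. The others follow from Corollary~\ref{cor:U}.
\end{proof}

\section{Concluding remarks}
Only two properties of the contracts were used. A payment translates the payer's capital, which makes the substitution in Lemma~\ref{lem:step} measure preserving. Its size depends only on the record of the rescued company, which makes the two walks independent. We do not treat prices that depend on calendar time or on both records.

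Lemma~\ref{lem:merge} concerns two sequences, and we make no claim for three or more companies. Drivers of unbounded variation, whose deficits do not form a sequence, are not covered either. It is natural to ask whether, for Brownian drivers and proportional costs, the two total boundary local times are independent given survival.

\end{document}
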